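# A Sharp $(1-\beta)^{3/4}$ First-Stage Threshold for Nested Pseudo-Likelihood Estimation of Regular Dynamic Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurate the initial choice probabilities of the nested pseudo-likelihood estimator must be, in the worst case, when the discount factor $\beta$ approaches one. We study single-agent logit models with known transitions, utility linear in the parameters, and exact policy evaluation. We assume that choice probabilities are smooth in the parameters uniformly in $\beta$, that maximum likelihood is $\sqrt n$-consistent, and that the pseudo-likelihood regressors are not collinear. Let $\varepsilon_n\ge n^{-1/2}$ be the sup-norm rate of the first stage. With a bounded number of states, the iterates converge to the maximum likelihood estimator if $\varepsilon_n=o((1-\beta)^{3/4})$. The same exponent suffices on any state space, given a polynomial margin and an independent first stage. The threshold cannot be improved. Whenever $\varepsilon_n\to0$ and $(1-\beta)^{3/4}=O(\varepsilon_n)$, there is a correctly specified twelve-state model, and a first stage with rate $\varepsilon_n$, for which the iterates oscillate forever at a distance of order $\varepsilon_n^{2/3}$ from the truth. The example uses nonstationary sampling. With boundedly many states sampled from their stationary distribution, $\varepsilon_n=o((1-\beta)^{1/2})$ suffices.

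## 1 Introduction

Dynamic discrete choice models are often estimated with discount factors very close to one, as in Rust [1987]. Solving the model at every trial parameter is costly. The nested pseudo-likelihood (NPL) algorithm of Aguirregabiria and Mira [2002] instead alternates a parameter update with a single policy iteration, starting from estimated conditional choice probabilities (CCPs). In single-agent models the policy-iteration map has a *zero Jacobian* at its fixed point. Errors in the initial CCPs therefore matter only at second order, and further iterations reduce them [Kasahara and Shimotsu, 2008].

Nguyen [2026] builds the Neural-Network Efficient Estimator (NNES) around this outer loop. For a fixed model, his Theorem 4.3 states that any fixed number of iterations is efficient if the first stage converges faster than $n^{-1/4}$. He anchors the level of the value function to accommodate patient agents, and reports simulations at $\beta=0.9999$. He also suggests that additional outer iterations might compensate for a poorer first stage.

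This paper asks how far patience and iteration can be combined. A CCP error is incurred in every period of an effective horizon $H=1/(1-\beta)$. The usual convergence argument bounds the policy-evaluation operator by $H$, so it needs a first-stage error $\varepsilon=o(1/H)$. We show that the right condition is $H^3\varepsilon^4\to0$. When this condition fails, no number of iterations need help.

The exponent has a simple source. The first update can move the parameter by $\Delta\approx H\varepsilon^2$. The value of a fixed policy is linear in the parameter while the optimal value is curved, so this move leaves an error of order $\Delta^2$ in the next policy. Over $H$ periods, that error distorts the regressors of the next pseudo-likelihood by $H\Delta^2\approx H^3\varepsilon^4$.

### 1.1 Contributions

Under the regularity conditions of Section 3.1, we establish the following.

1. **Convergence beyond the usual radius.** With boundedly many states, NPL converges to the maximum likelihood estimator (MLE) if $\varepsilon_n=o((1-\beta)^{3/4})$. On an arbitrary state space, a fixed number of iterations matches the MLE if this condition holds with a polynomial margin and the first stage is independent of the sample.

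2. **A matching lower bound for every number of iterations.** At or beyond the threshold, a suitable first stage sends NPL into a permanent oscillation in a twelve-state binary model. The model is correctly specified and ergodic, its CCPs are interior, and its MLE is regular. No stopping rule restores $\sqrt n$-consistency.

3. **The role of the sampling design.** If boundedly many states are sampled from their stationary distribution, the weaker condition $\varepsilon_n=o((1-\beta)^{1/2})$ is sufficient.

### 1.2 Outline

Section 2 defines the model and the estimator. Section 3 gives the convergence theory, Section 4 constructs the lower bound, and Section 5 concludes. The appendices contain the proofs.

## 2 Model and Notation

**Environment.** An agent in state $x\in\mathcal X$ chooses one of $J$ actions. Action $a$ pays
$$u_a(x;\theta)=\bar u_a(x)+\theta'z_a(x)$$
plus an independent, mean-zero, Type-I extreme value shock. The true parameter $\theta_0$ lies in a compact convex set $\Theta\subset\mathbb R^{d_\theta}$. Transitions are known, and $(FV)(x,a)=\mathbb E[V(X')\mid x,a]$. We write $H=1/(1-\beta)$ and $S=|\mathcal X|\le\infty$.

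**Policy evaluation.** For a policy $P$ and a function $g(x,a)$, let $E_Pg(x)=\sum_aP(a|x)g(x,a)$. Define
$$G_P=(I-\beta E_PF)^{-1},\qquad V_{\theta,P}=G_PE_P[u(\theta)-\log P],$$
$$\Psi_\theta(P)(a|x)\propto\exp\{u_a(x;\theta)+\beta FV_{\theta,P}(x,a)\}.\tag{1}$$
Let $V_\theta$ and $P_\theta$ be the optimal value and policy. Both are smooth in $\theta$ by the implicit function theorem. Write $P^*=P_{\theta_0}$ and $s_\theta=\nabla_\theta\log P_\theta$.

**Data.** We observe i.i.d. pairs $(X_i,A_i)$, $i\le n$, with $A_i\mid X_i\sim P^*(\cdot|X_i)$. The distribution of $X_i$ is unrestricted. The model, including $\beta$, may vary with $n$, but $J$ and $\Theta$ are fixed.

**Differences across actions.** Define
$$\operatorname{osc}g(x)=\max_ag(x,a)-\min_ag(x,a),\qquad \|g\|_n^2=\frac1n\sum_i(\operatorname{osc}g(X_i))^2.$$
We write $g\equiv\tilde g$ if $g-\tilde g$ depends on $x$ alone.

### 2.1 The Estimator

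Starting from a first stage $P^0$, NPL computes, for $k=0,1,\dots$,
$$\theta^{k+1}\in\arg\max_{\theta\in\Theta}\frac1n\sum_i\log\Psi_\theta(P^k)(A_i|X_i),\qquad P^{k+1}=\Psi_{\theta^{k+1}}(P^k).\tag{2}$$
Each maximization is a conditional logit with regressors
$$z^k=z+\beta FG_{P^k}E_{P^k}z.$$

Recursion (2) is the outer loop of NNES when its inner step evaluates the previous policy exactly. Adding a constant to $V_{\theta,P}$ leaves (1) unchanged, so normalizing its level affects none of our results. We do not model network or penalty error. Our convergence results do not cover those errors, and the failure we construct occurs even when they are absent.

### 2.2 Comparison with Earlier Convergence Results

Kasahara and Shimotsu [2008] derive higher-order convergence rates for single-agent NPL. Chen, Kasahara and Shimotsu [2026] give local convergence and iteration bounds with unobserved heterogeneity and truncated inner solvers. These analyses hold the model fixed.

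NPL is known to fail in dynamic games, where the Jacobian need not vanish and the true fixed point can be unstable [Pesendorfer and Schmidt-Dengler, 2010; Kasahara and Shimotsu, 2012]. Our example has one agent and a zero Jacobian. The MLE is locally attracting, but the first stage falls outside its basin. We know of no earlier sharp threshold for this basin as $\beta\to1$.

At a fixed parameter, logit policy iteration converges globally, and quadratically near the solution [Cen et al., 2022; Li et al., 2023; Liu, Li and Wei, 2024]. The quadratic region of Li et al. has radius of order $1-\beta$ in value units. These results involve no parameter update, which is what produces our cycle.

## 3 Asymptotic Theory

### 3.1 Assumptions and Regularity Conditions

**Assumption 1 (Uniform smoothness).** *The functions $\bar u$, $z$, $\log P_\theta$, and the first two $\theta$-derivatives of $\log P_\theta$, are bounded by a constant $B$, uniformly in $(x,a)$, $\theta\in\Theta$ and $n$.*

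**Assumption 2 (Regular benchmark).** *The MLE $\hat\theta$ satisfies $\hat\theta-\theta_0=O_p(n^{-1/2})$ and solves the likelihood equation with probability approaching one (w.p.a.1).*

**Assumption 3 (No collinearity).** *For some $c_*>0$, w.p.a.1, $\|v'z^k\|_n\ge c_*|v|$ for all $v$ and all $k\ge0$.*

**Assumption 4 (First stage).** *$\sup_{x,a}|\log(P^0/P^*)|=O_p(\varepsilon_n)$, where $n^{-1/2}\le\varepsilon_n\to0$.*

Assumptions 1 and 2 say that the statistical problem itself does not deteriorate as $\beta\to1$. Assumption 3 concerns the design matrices of the logits in (2), so it can be inspected in the sample. It also has a primitive sufficient condition. Wherever two actions share a transition law, the difference of their regressors is $z_a-z_{a'}$, whatever the policy. It suffices that the second-moment matrix of these contrasts, set to zero at other states, be uniformly positive definite.

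### 3.2 Equivalence to Maximum Likelihood

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(a) If $S$ is bounded and $\varepsilon_n=o((1-\beta)^{3/4})$, there is $\lambda_n=o_p(1)$ such that, w.p.a.1,*
$$|\theta^k-\hat\theta|\le\lambda_n^k\qquad\text{for all }k\ge1.$$

*(b) Let $\mathcal X$ be arbitrary and let $P^0$ be independent of the sample. Suppose $\varepsilon_n=n^{-\alpha}$ and $H=O(n^h)$, with $0<\alpha\le1/2$ and $0\le h<4\alpha/3$. There is $k_0=k_0(\alpha,h)$ such that $\theta^k-\hat\theta=O_p(1/n)$ for each fixed $k\ge k_0$.*

*(c) If $S$ is bounded and $X_i$ follows a stationary distribution of the chain induced by $P^*$, the conclusion of (a) holds whenever $\varepsilon_n=o((1-\beta)^{1/2})$.*

*Proof.* See Appendix B. □

The estimator therefore has the first-order distribution of the MLE after $\lceil\log n\rceil$ iterations in cases (a) and (c), and after $k_0$ iterations in case (b).

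### 3.3 Measuring Errors over the Agent's Lifetime

Sup-norm bounds lose a factor $H$ at every iteration. We avoid this loss by tracking expected discounted sums. Let $G=G_{P^*}$. For bounded $f(x)$ and $g(x,a)$, define the seminorms
$$M(f)=\|G|f|\|_\infty,\qquad N_1(g)=\|G\operatorname{osc}g\|_\infty,\qquad N_2(g)=\|G(\operatorname{osc}g)^2\|_\infty^{1/2}.$$
They satisfy $\operatorname{osc}g\le N_2(g)\le\sqrt H\sup\operatorname{osc}g$ and $N_1(g)\le\sqrt H\,N_2(g)$. Put $D=\min(S,\sqrt H)$. Below, positive constants $c,c_0,C$ do not depend on $n$ or $\beta$.

**Lemma 1 (Lifetime bounds).** *Under Assumption 1, there are $c_0,C$ such that, if $N_2(\log(P/P^*))\le c_0$ and $U=G_Pf$, then*
$$N_2(\beta FU)\le CM(f),\qquad N_1(\beta FU)\le CD\,M(f).$$

*Proof.* See Appendix A.1. □

The proof adapts three standard martingale tools: the energy inequality, Tanaka's formula, and the stability of BMO norms under a change of measure (see Kazamaki [1994]).

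Next we isolate the sampling noise. Let $P^\circ=P_{\hat\theta}$, $s^\circ=s_{\hat\theta}$, and
$$\mathbb S_n(g)=\frac1n\sum_i\{g(X_i,A_i)-E_{P^\circ}g(X_i)\}.$$
The likelihood equation reads $\mathbb S_n(s^\circ)=0$. We need numbers $0\le\varsigma\le\nu$ such that $|\hat\theta-\theta_0|\le\nu$ and, for every unit vector $v$,
$$|\mathbb S_n(v'z^k)|\le\nu\min\{\|v'z^k\|_n,\ \|v'(z^k-s^\circ)\|_n\}+\varsigma.\tag{3}$$

**Lemma 2 (Sampling noise).** *Let Assumptions 1 and 2 hold.*

*(i) If $S$ is bounded, these requirements hold w.p.a.1 for all $k$, with $\nu=O_p(n^{-1/2})$ and $\varsigma=0$.*

*(ii) If $P^0$ is independent of the sample and $H=O(n)$, they hold w.p.a.1 for all $k$ up to any fixed $\bar k$, with $\nu=C_{\bar k}\sqrt{\log n/n}$ and $\varsigma=1/n$.*

*Proof.* See Appendix A.2. □

For bookkeeping, set $\theta^0=\hat\theta$. We track the parameter error, and the distance of $P^k$ from the policy that is optimal at $\theta^k$:
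$$t_k=|\theta^k-\hat\theta|,\qquad e_k=\log(P^k/P_{\theta^k}),\qquad m_k=N_1(e_k),\qquad w_k=N_2(e_k)^2.$$

**Proposition 1 (Error recursion).** *Let Assumption 1 hold, and work on the event where Assumption 3, $|\hat\theta-\theta_0|\le\nu$ and (3) hold. There are $c_0,C$, independent of $k$ and $S$, such that if*
$$\sqrt H(t_k+\nu)+\sqrt{w_k}+(t_k+w_k+\nu)m_k\le c_0,\tag{4}$$
*then, with $d_k=t_k+t_{k+1}$ and $\rho_k=d_km_k+w_k$,*
$$t_{k+1}\le C\{(t_k+\nu)\min(1,t_k+m_k)+w_k+\varsigma\},\tag{5}$$
$$m_{k+1}\le C(Hd_k^2+D\rho_k),\qquad w_{k+1}\le C(Hd_k^4+\rho_k^2).\tag{6}$$

*Proof.* See Appendix A.3. □

The term $Hd_k^2$ is the regressor distortion described in the introduction. The next section shows that it can sustain itself indefinitely.

## 4 A Model in Which Iteration Never Helps

### 4.1 Design

Suppose $1-\beta=O(\varepsilon_n^{4/3})$. Put $b=\beta-\varepsilon_n^{4/3}$ and $\bar H=1/(1-b)$, so that $\bar H\asymp\varepsilon_n^{-4/3}$.

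**Actions and payoffs.** Let $a\in\{-1,+1\}$, $\Theta=[-1,1]$ and $\theta_0=0$. In each state, utility is $a$ times the coefficient in Table 1. Define
$$L(y)=\log\cosh y,\qquad\gamma(\theta)=\tfrac b2L(1+\theta),$$
$$\Gamma(\theta)=\frac{\gamma(\theta)+L(\gamma(\theta))-(1+b)L\big(\tfrac{1+\theta}2\big)}{1-b^2}.\tag{7}$$

**Transitions.** With probability $b/\beta$ the state moves as in Table 1, where "or" denotes a fair coin. Otherwise it is redrawn uniformly, whatever the action. The chain is thus ergodic under every policy.

*Table 1: The twelve-state model.*

| State | Payoff coefficient | Next state if $a=+1$ | Next state if $a=-1$ |
|---|---|---|---|
| 1 | $\theta-\frac b2\{\Gamma(0)+\Gamma'(0)\theta\}$ | 2 | 5 |
| 2 | $0$ | 3 | 4 |
| 3 | $1+\theta$ | 2 | 2 |
| 4 | $0$ | 2 | 2 |
| 5 | $(1+\theta)/2$ | 5 | 5 |
| 6 | $\theta$ | 7 or 10 | 8 or 9 |
| 7 | $0$ | 7 | 7 |
| 8 | $0$ | 8 | 8 |
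| 9 | $0$ | 11 | 12 |
| 10 | $0$ | 11 or 12 | 11 or 12 |
| 11 | $\theta$ | 11 | 11 |
| 12 | $\theta$ | 12 | 12 |

**Sampling.** Let $\gamma_0,\gamma_1,\gamma_2$ be the values of $\gamma(0),\gamma'(0),\gamma''(0)$ at $b=1$. All three are positive. Set
$$q=\tfrac{10}{81},\qquad\kappa=\tfrac18\gamma_1\gamma_2\operatorname{sech}^2\gamma_0,$$
$$\mathcal I=3+\operatorname{sech}^21+\tfrac14\operatorname{sech}^2\tfrac12+\gamma_1^2\operatorname{sech}^2\gamma_0.$$
The sampling probabilities are proportional to $\mathcal I/q$ for state 1, to $1/\bar H$ for state 9, and to $1$ for each other state.

**First stage.** A policy has *index* $y$ at a state if $P(a|x)\propto e^{ay}$ there. Take any estimator $\tilde\theta\in\Theta$ with $\tilde\theta-\theta_0=O_p(n^{-1/2})$, computed from the same sample or an independent one. Obtain $P^0$ from $P_{\tilde\theta}$ by adding $c_1\bar H^{-3/4}$ to the index at state 7 and $c_2\bar H^{-3/4}$ to the index at state 11.

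**Intuition.** In state 1 the agent chooses between two long-lived regimes. One consists of states 2–4 and involves a two-stage decision. The other is state 5 and involves a one-stage decision. Because $1+\cosh v=2\cosh^2(v/2)$, their optimal values differ by $O(1)$ for every $\theta$, which keeps the likelihood regular. After a parameter update, however, the policy at state 5 adjusts at once, while the policy at state 2 lags by one iteration. The algorithm therefore misjudges how the value of entry responds to $\theta$. States 6–12 serve to start the oscillation.

### 4.2 The Lower Bound

**Theorem 2 (Permanent oscillation).** *There are absolute constants $c_1,c_2>0$ with the following property. Suppose $n^{-1/2}\le\varepsilon_n\to0$ and $1-\beta=O(\varepsilon_n^{4/3})$. Then the design above satisfies Assumptions 1–4. With $\sigma=(\kappa\bar H)^{-1/2}\asymp\varepsilon_n^{2/3}$,*
$$\sup_{k\ge1}\left|\frac{(-1)^{k-1}(\theta^k-\theta_0)}{\sigma}-\frac{\sqrt7}{6}\right|\xrightarrow{p}0.$$
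*In particular, $\inf_{k\ge1}\sqrt n\,|\theta^k-\theta_0|\to\infty$ in probability.*

*Proof.* See Appendix C. □

Every iterate has an error of larger order than the first stage from which it started. Combining Theorems 1(b) and 2 gives the exact range of polynomial rates.

**Corollary 1 (Sharp threshold).** *Let $\varepsilon_n=n^{-\alpha}$ and $1-\beta=n^{-h}$, with $0<\alpha\le1/2$ and $h>0$. Consider all designs that satisfy Assumptions 1–4 with an independent first stage. If $h<4\alpha/3$, a fixed number of iterations is asymptotically equivalent to the MLE in each of them. If $h\ge4\alpha/3$, there is one in which no number of iterations, even a data-dependent one, is $\sqrt n$-consistent.*

At the fourth-root rate the critical horizon is $n^{1/3}$. Even for a $\sqrt n$-consistent first stage it is only $n^{2/3}$. This does not contradict the fixed-model theorem of Nguyen [2026]. It limits how far that theorem can be made uniform in $\beta$ using only a rate condition on the first stage.

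## 5 Conclusion

With patient agents, the zero Jacobian protects NPL only within a shrinking neighborhood of the truth. Under our regularity conditions, the worst-case radius of that neighborhood has exponent $3/4$ in $1-\beta$. Inside it, iteration recovers the MLE. Outside it, parameter updates can regenerate the policy error as fast as policy iteration removes it.

**Extensions.** Three questions remain open.

*(i) Particular first stages.* Our lower bound uses a deliberately biased first stage. A specific estimator, such as cell frequencies, may tolerate longer horizons.

*(ii) Stationary sampling.* We do not prove that the exponent $1/2$ in Theorem 1(c) is sharp.

*(iii) Collinear steps.* Without Assumption 3, a more accurate first stage may be necessary.

## A Proofs of the Auxiliary Results

We use two elementary inequalities. For policies $P,Q$ with positive entries,
$$|E_Pg-E_Qg|\le\operatorname{osc}\log(P/Q)\cdot\operatorname{osc}g,\qquad \operatorname{Var}_P(g)\ge\tfrac12\min_aP(a|x)\,(\operatorname{osc}g)^2.\tag{8}$$
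For the first, differentiate the mean of $g$ along $Q_s\propto Q(P/Q)^s$, $0\le s\le 1$. The derivative is the covariance of $g$ and $\log(P/Q)$. For the second, keep only the two actions at which $g$ is extreme. By Assumption 1, $P_\theta\ge p:=e^{-B}$.

### A.1 Proof of Lemma 1

**Step 1: The bound on $N_2$ when $P=P^*$.** Let $U=Gf$ and $T=E_{P^*}F$, so that $\|U\|_\infty\le M(f)$. Given $x$, draw $X'$ from $T$. Let $Y=U(X')$ with probability $\beta$, and $Y=0$ otherwise. Then $\mathbb E_xY=U(x)-f(x)$, and
$$\operatorname{Var}_xY=\beta TU^2-(U-f)^2\le-(I-\beta T)U^2+2\|U\|_\infty|f|.$$
Applying the positive operator $G$ gives $G\operatorname{Var}Y\le2M(f)^2$. The law of total variance and (8) give
$$\operatorname{Var}_xY\ge\beta\operatorname{Var}_{P^*}(FU)\ge\tfrac p2(\operatorname{osc}\beta FU)^2.$$
Hence $N_2(\beta FU)\le2p^{-1/2}M(f)$.

**Step 2: The bound on $N_1$ when $P=P^*$.** The bound with $\sqrt H$ follows from Step 1. Suppose $S<\infty$. For each state $y$, define $\psi_y=|U-U(y)|$ and
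$$j_y(x)=\mathbb E_x|Y-U(y)|-\psi_y(x)+|f(x)|.$$
Jensen's inequality gives $j_y\ge0$. Since $\mathbb E_x|Y-U(y)|=\beta T\psi_y(x)+(1-\beta)|U(y)|$,
$$Gj_y=-\psi_y+|U(y)|+G|f|\le2M(f).$$
At $x=y$,
$$j_y(y)\ge\beta T\psi_y(y)\ge p\beta\sum_a|FU(y,a)-U(y)|\ge p\operatorname{osc}(\beta FU)(y).$$
Thus $\operatorname{osc}\beta FU\le p^{-1}\sum_yj_y$, and $N_1(\beta FU)\le2SM(f)/p$.

**Step 3: Change of policy.** If $U=G_Pf$, then $U=G\tilde f$ with $\tilde f=f+(E_P-E_{P^*})\beta FU$. By (8), Cauchy–Schwarz and Step 1,
$$M(\tilde f)\le M(f)+N_2(\log(P/P^*))\,N_2(\beta FU)\le M(f)+2p^{-1/2}c_0M(\tilde f).$$
All terms are finite. For $c_0\le\sqrt p/4$ we get $M(\tilde f)\le2M(f)$. Now apply Steps 1 and 2 to $\tilde f$. □

### A.2 Proof of Lemma 2

Let $\mathbb S_n^*$ be $\mathbb S_n$ with $P^*$ in place of $P^\circ$. By (8) and Assumption 1,
$$|\mathbb S_n(g)-\mathbb S_n^*(g)|\le C|\hat\theta-\theta_0|\,\|g\|_n.$$
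Since $\mathbb S_n(s^\circ)=0$, it suffices to bound $\mathbb S_n^*(g)$ for $g=v'z^k$ and $g=v'(z^k-s^\circ)$.

**Part (i).** Let $\hat\pi_x$ and $\hat P(a|x)$ be the sample frequencies. For every $g$, Cauchy–Schwarz gives
$$|\mathbb S_n^*(g)|\le\|g\|_n\Big(\sum_x\hat\pi_x\|\hat P(\cdot|x)-P^*(\cdot|x)\|_1^2\Big)^{1/2}.$$
The sum runs over observed states and has expectation at most $SJ/n$.

**Part (ii).** Condition on $P^0$ and $X_1,\dots,X_n$. Regard $z^k$ as a function of freely chosen $\theta^1,\dots,\theta^k\in\Theta$, through $P^j=\Psi_{\theta^j}(P^{j-1})$.

Softmax probabilities and their entropy are Lipschitz in the logits, with constants depending only on $J$. Moreover,
$$\|G_P\|=H,\qquad \|G_P-G_Q\|\le H^2\sup_x\|P(\cdot|x)-Q(\cdot|x)\|_1.$$
So the logits of $P^j$ are $CH^2$-Lipschitz, in sup norm, in $\theta^j$ and the logits of $P^{j-1}$. Likewise, $z^k$ is $CH^2$-Lipschitz in the logits of $P^k$. It follows that $v'z^k$ and $v'(z^k-s_\vartheta)$ are Lipschitz in $(v,\vartheta,\theta^1,\dots,\theta^k)$ with a constant polynomial in $n$.

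For $k\le\bar k$, these functions therefore have a sup-norm $n^{-2}$-net of polynomial size. For each fixed $g$, Hoeffding's inequality gives
$$\Pr(|\mathbb S_n^*(g)|>r\|g\|_n)\le2e^{-2nr^2}.$$
Take a union bound over the net with $r=C_{\bar k}\sqrt{\log n/n}$. Passing from the net to the whole class costs at most $1/n$ for large $n$. □

### A.3 Proof of Proposition 1

**Step 1: An exact expansion.** For any policy $P$ and any $\vartheta,\theta\in\Theta$,
$$\log\Psi_\theta(P)\equiv\log P_\vartheta+(\theta-\vartheta)'s_\vartheta+\beta F\{(\theta-\vartheta)'\mu-W\},\tag{9}$$
where $\mu=G_PE_Ps_\vartheta$ and $W=G_PE_P\log(P/P_\vartheta)$.

This is reward shaping in the sense of Ng, Harada and Russell [1999]. To verify it, differentiate $\log P_\vartheta=u(\vartheta)+\beta FV_\vartheta-V_\vartheta$, and let $\tilde V=V_\vartheta+(\theta-\vartheta)'\nabla V_\vartheta$. Linearity of utility gives
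$$u(\theta)+\beta F\tilde V-\tilde V=\log P_\vartheta+(\theta-\vartheta)'s_\vartheta.$$
Subtract $\log P$ and apply $G_PE_P$. The result is $V_{\theta,P}-\tilde V=(\theta-\vartheta)'\mu-W$, which yields (9).

Let $e=\log(P/P_\vartheta)$. Since $E_{P_\vartheta}s_\vartheta=0$ and $E_{P_\vartheta}e\le0\le E_Pe$, inequality (8) gives, for unit $v$,
$$M(E_Pv's_\vartheta)\le CN_1(e),\qquad M(E_Pe)\le N_2(e)^2.\tag{10}$$

**Step 2: A bound for one logit fit.** Fix a base point $\bar\theta\in\Theta$, and let $o=\log(\Psi_{\bar\theta}(P^k)/P^\circ)$. Suppose $\sup\operatorname{osc}o\le1$. Let $Z\ge1$ bound $\operatorname{osc}(v'z^k)$ over all states and unit vectors $v$, and put $\mathcal E=\sup_{|v|=1}\|v'(z^k-s^\circ)\|_n$. We claim that
$$\min\{|\theta^{k+1}-\bar\theta|,\ 1/Z\}\le C\{\|o\|_n+\nu\min(1,\mathcal E)+\varsigma\}.\tag{11}$$

There is nothing to prove if $\theta^{k+1}=\bar\theta$. Otherwise write $\theta^{k+1}=\bar\theta+rv$ with $r>0$ and $|v|=1$, and let $g=v'z^k$. Let $\phi(s)$ be the pseudo-log-likelihood at $\bar\theta+sv$. It is concave and is maximized over $[0,r]$ at $r$, so $\phi'\ge0$ on $[0,r]$. By (8) and Cauchy–Schwarz,
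$$\phi'(0)\le\mathbb S_n(g)+\|o\|_n\|g\|_n.$$
For $s\le1/Z$, the pseudo-probabilities are at least $pe^{-2}$. Hence (8) gives $\phi''(s)\le-c\|g\|_n^2$, and
$$c\min(r,1/Z)\,\|g\|_n^2\le\mathbb S_n(g)+\|o\|_n\|g\|_n.$$
Assumption 3 and (3) now yield (11).

**Step 3: Proof of (5).** Take $P=P^k$ and $\vartheta=\theta^k$ in (9). We have
$$N_2(\log(P^k/P^*))\le\sqrt{w_k}+C\sqrt H(t_k+\nu),$$
so Lemma 1 applies if $c_0$ in (4) is small enough. With (10), it gives $\operatorname{osc}(\beta Fv'\mu)\le Cm_k$ and $\operatorname{osc}(\beta FW)\le Cw_k$. Since $z^k\equiv s_{\theta^k}+\beta F\mu$, we may take $Z=C(1+m_k)$, and $\mathcal E\le C(t_k+m_k)$.

If $t_k+m_k\le1$, choose $\bar\theta=\hat\theta$. Then (9) and Taylor's theorem give $\operatorname{osc}o\le C(t_k^2+t_km_k+w_k)$. Otherwise choose $\bar\theta=\theta^k$, for which $\operatorname{osc}o\le C(t_k+w_k)$.

In both cases $\operatorname{osc}o\le1$ for small $c_0$, and the right side of (11) is at most $C(t_k+w_k+\nu)$. By (4), this is less than $1/Z$. So (11) bounds $|\theta^{k+1}-\bar\theta|$ itself, and (5) follows.

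**Step 4: Proof of (6).** Let $\Delta=\theta^{k+1}-\theta^k$, so that $|\Delta|\le d_k$. By (9),
$$e_{k+1}\equiv\{\log P_{\theta^k}+\Delta's_{\theta^k}-\log P_{\theta^{k+1}}\}+\beta FG_{P^k}f,\qquad f=E_{P^k}(\Delta's_{\theta^k}-e_k).$$
The term in braces is bounded by $Cd_k^2$. Its $N_1$ seminorm is therefore at most $CHd_k^2$, and its $N_2$ seminorm at most $C\sqrt Hd_k^2$. By (10), $M(f)\le C\rho_k$. Lemma 1 gives (6). □

## B Proof of Theorem 1

We work on the events of Assumption 3 and Lemma 2. Let $\delta=\nu+\sup\operatorname{osc}e_0$. Then $\delta=O_p(\varepsilon_n)$ in parts (a) and (c), and $\delta=O_p(\varepsilon_n\sqrt{\log n})$ in part (b).

**Step 1: Local contraction.** Define
$$\Xi_k=\sqrt H\,t_k+m_k+H^{1/4}\sqrt{w_k}.$$
If $\Xi_k+\sqrt H\nu$ is below a small constant, then (4) holds. By (5),
$$\sqrt H\,t_{k+1}\le C\{\Xi_k(\Xi_k+\sqrt H\nu)+\sqrt H\varsigma\}.$$
Put $Y=\Xi_k+\sqrt H\varsigma$. Then $d_k\le CY/\sqrt H$ and $\rho_k\le CY^2/\sqrt H$. Since $D\le\sqrt H$, (6) gives $m_{k+1}\le CY^2$ and $w_{k+1}\le CY^4/H$. Therefore
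$$\Xi_{k+1}\le C\{\Xi_k(\Xi_k+\sqrt H\nu)+\sqrt H\varsigma\}.\tag{12}$$

**Step 2: Reaching the local region.** Suppose $H^{3/4}\delta\le\lambda$. We claim that, for each fixed $k$ and all sufficiently small $\lambda$,
$$t_k\le C_k\lambda H^{-1/2},\qquad w_k\le C_k\lambda^2H^{-1/2},\qquad m_k\le C_k(\lambda^{k+1}H^{1/4}+\lambda^2).\tag{13}$$
For $k=0$ this follows from $t_0=0$, $w_0\le H\delta^2$ and $m_0\le H\delta$.

Assume (13) at $k$. Then (4) holds for small $\lambda$, and (5) gives $t_{k+1}\le C(t_k+w_k+\nu)=O(\lambda H^{-1/2})$. Hence
$$\rho_k=O\big(H^{-1/2}(\lambda m_k+\lambda^2)\big)=O(\lambda^2H^{-1/4}).\tag{14}$$
By (6), $m_{k+1}=O(\lambda m_k+\lambda^2)$ and $w_{k+1}=O(\lambda^4H^{-1/2})$. This proves (13) at $k+1$.

**Step 3: Part (a).** Take $\lambda=H^{3/4}\delta=o_p(1)$. Since $D\le S$ is bounded, (6) and (14) give $m_1=O(\lambda^2)$. With (13), this shows $\Xi_1\le C\lambda$. Also $\sqrt H\nu\le\lambda$ and $\varsigma=0$. Induction in (12) gives $t_k\le\Xi_k\le(C'\lambda)^k$ for all $k\ge1$, w.p.a.1.

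**Step 4: Part (b).** Let $\zeta=(\alpha-3h/4)/2$, $\lambda=n^{-\zeta}$ and $k_1=\lceil1/\zeta\rceil$. Then $H^{3/4}\delta\le\lambda$ w.p.a.1, and $\lambda^{k_1}H^{1/4}\le1$ for large $n$. By (13), $\Xi_{k_1}=O(\lambda)$. For each fixed $j$, (12) then gives
$$\Xi_{k_1+j}=O(\lambda^{j+1}+\sqrt H/n).$$
So $t_k\le\Xi_k/\sqrt H=O(1/n)$, w.p.a.1, for each fixed $k\ge k_0:=2k_1$.

**Step 5: Part (c).** Let $\pi$ be the stationary sampling distribution, and let $K^2=\max_{x:\pi_x>0}\hat\pi_x/\pi_x$. Then $K\ge1$ and $\mathbb EK^2\le S$. Stationarity gives $\pi G=H\pi$, and hence
$$\|g\|_n\le KN_2(g)/\sqrt H\qquad\text{for every }g.\tag{15}$$
Let $\Omega_k=N_2(\log(P^k/P^\circ))$. Suppose $K(\Omega_k+\sqrt H\nu)$ is below a small constant, so that Lemma 1 applies to $P^k$.

Use (9) with $\vartheta=\hat\theta$. By (10), $N_2(\beta Fv'\mu)\le C\sqrt H\,\Omega_k$ and $N_2(\beta FW)\le C\Omega_k^2$. In (11) take $\bar\theta=\hat\theta$, so that $o\equiv-\beta FW$ and $\operatorname{osc}o\le1$. We may take $Z=C(1+\sqrt H\,\Omega_k)$, and (15) gives
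$$\|o\|_n\le CK\Omega_k^2/\sqrt H,\qquad\mathcal E\le CK\Omega_k.$$
The right side of (11) is then less than $1/Z$. Hence
$$\sqrt H\,t_{k+1}\le CK\Omega_k(\Omega_k+\sqrt H\nu).$$
By (9), $\Omega_{k+1}\le C(\sqrt H\,t_{k+1}+\Omega_k^2)$, so $\Omega_{k+1}$ obeys the same bound with a larger constant. Finally, $K(\Omega_0+\sqrt H\nu)\le K\sqrt H\delta=o_p(1)$. Induction gives $t_k\le(C'K\sqrt H\delta)^k$ for all $k\ge1$, w.p.a.1. □

## C Proof of Theorem 2

In this appendix we set $\theta^{-1}=\theta^0=\tilde\theta$ and write $\xi_k=\theta^k/\sigma$. Both $n^{-1/2}$ and $\bar H^{-3/4}$ are $o(\sigma)$. In particular, $\xi_0=o_p(1)$.

**Step 1: Reduction.** The uniform redraw adds the same constant to every continuation value. We may therefore compute all policies from Table 1 alone, with discount factor $b$. We also subtract $\log2$ from every flow payoff.

A state with payoff coefficient $v$, played with index $y$, then yields expected utility plus entropy equal to
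$$r(v,y)=L(y)+(v-y)\tanh y.$$
As a function of $v$, this is the tangent to $L$ at $y$. We use the facts
$$\max_yr(v,y)=r(v,v)=L(v),\qquad \partial_yr=(v-y)\operatorname{sech}^2y,\qquad r(0,y)=-\tfrac12y^2+O(y^4).$$
The index of $\Psi_\theta(P)$ at a state is its payoff coefficient plus $b/2$ times the difference between the expected next-state values of the two actions.

**Step 2: The assumptions hold.** Under the optimal policy, the index at state 2 is $\gamma(\theta)$, and
$$V_\theta(2)=\frac{\gamma+L(\gamma)}{1-b^2},\qquad V_\theta(5)=\frac{L((1+\theta)/2)}{1-b}.$$
Their difference is $\Gamma(\theta)$. The optimal index at state 1 is therefore
$$\eta(\theta)=\theta+\tfrac b2\{\Gamma(\theta)-\Gamma(0)-\Gamma'(0)\theta\},$$
which satisfies $\eta(0)=0$ and $\eta'(0)=1$. At states 3–12 the optimal index equals the payoff coefficient.

Since $\gamma+L(\gamma)=\log\{(1+\cosh^b(1+\theta))/2\}$, the numerator of (7) vanishes identically at $b=1$. It is smooth in $(\theta,b)$, so $\Gamma$ and each of its derivatives are bounded on $\Theta$ uniformly as $b\to1$. This proves Assumption 1.

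At state 12 the index is $\theta$, transitions do not depend on the action, and the sampling probability is bounded below. This gives Assumption 3. It also gives uniform identification and information bounded away from zero. The usual consistency argument and Taylor expansion then give Assumption 2. Assumption 4 holds because $\bar H^{-3/4}=O(\varepsilon_n)$.

**Step 3: The pseudo-likelihood at states 1–5.** Let $y_x(\theta)$ be the index of $\Psi_\theta(P^k)$ at state $x$. It is affine in $\theta$. All expansions below are uniform over bounded values of $(\xi_{k-1},\xi_k,\theta/\sigma)$.

At a state whose transitions do not depend on the action, $y_x$ is the payoff coefficient. Hence $P^k$ is optimal for $\theta^k$ at states 3, 4 and 5. At state 2,
$$y_2(\theta)=\tfrac b2\,r(1+\theta,1+\theta^k)=\gamma(\theta^k)+\gamma'(\theta^k)(\theta-\theta^k).$$
Let $g_k$ be the index of $P^k$ at state 2. Put $\bar g_k=\gamma(\theta^k)$ and $\Delta_k=\theta^k-\theta^{k-1}$. Applying the last display one iteration earlier gives
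$$g_k-\bar g_k=-\{\tfrac12\gamma_2+o(1)\}\Delta_k^2.\tag{16}$$
For $k=0$ both sides are zero.

The value $V_{\theta,P^k}(5)$ is the tangent of $\theta\mapsto V_\theta(5)$ at $\theta^k$. At state 2,
$$V_{\theta,P^k}(2)=\frac{y_2+r(y_2,g_k)}{1-b^2}.$$
With $\bar g_k$ in place of $g_k$, this would be the tangent of $V_\theta(2)$ at $\theta^k$. The discrepancy in the numerator is
$$r(y_2,g_k)-r(y_2,\bar g_k)=\gamma'(\theta^k)(\theta-\theta^k)(\tanh g_k-\tanh\bar g_k)+\{r(\bar g_k,g_k)-L(\bar g_k)\}.$$
The term in braces is $O(\Delta_k^4)$ and does not depend on $\theta$.

Now $b/\{2(1-b^2)\}=\{1/4+o(1)\}\bar H$. Using (16) and the definition of $\kappa$,
$$y_1(\theta)=\eta(\theta^k)+\big[\eta'(\theta^k)-\{\kappa+o(1)\}\bar H\Delta_k^2\big](\theta-\theta^k)+O(\bar H\Delta_k^4).$$
Let $\chi_k=(\xi_k-\xi_{k-1})^2=\kappa\bar H\Delta_k^2$. Since $\bar H\Delta_k^4=O(\sigma^2)$,
$$y_1(\sigma\xi)=\sigma\{(1-\chi_k)\xi+\chi_k\xi_k+o(1)\},\qquad y_1'=1-\chi_k+o(1).\tag{17}$$

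**Step 4: The pseudo-likelihood at states 6–12.** Only states 6 and 9 have transitions that depend on the action. With $V=V_{\theta,P^k}$,
$$y_6=\theta+\tfrac b4\{V(7)-V(8)+V(10)-V(9)\},\qquad y_9=\tfrac b2\{V(11)-V(12)\}.$$
We show that $y_6=\theta+\sigma\omega_k$, where $\omega_k$ does not depend on $\theta$.

*Case $k=0$.* The policy $P^0$ has index zero at states 9 and 10, so $V(9)=V(10)$. Also $V(8)=0$ and $V(7)=\bar Hr(0,c_1\bar H^{-3/4})$. Thus
$$\omega_0=-c_1^2\sqrt\kappa/8+o(1).$$
At state 9,
$$y_9(\theta)=\tfrac b2\bar H\{r(\theta,\tilde\theta+c_2\bar H^{-3/4})-r(\theta,\tilde\theta)\}.$$
So $y_9'=O(\bar H^{1/4})$ and $y_9(\theta^1)=\tfrac12c_2\bar H^{1/4}\sigma\{\xi_1+o_p(1)\}$.

*Case $k=1$.* Now $V(7)=V(8)$ and $V(11)=V(12)$. The difference $V(9)-V(10)$ equals $r(0,y)$, where $y$ is the index of $P^1$ at state 9, computed just above. Hence
$$\omega_1=c_2^2\xi_1^2/(32\sqrt\kappa)+o_p(1),$$
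and $y_9$ vanishes for all $\theta$.

*Case $k\ge2$.* The index of $P^k$ at state 9 is now zero as well. So $\omega_k=0$, and $y_9$ vanishes for all $\theta$.

**Step 5: The limiting recursion.** Let $\bar a_x$ be the sample mean of the action at state $x$. The pseudo-score is
$$\sum_x\hat\pi_x\{\bar a_x-\tanh y_x(\theta)\}\,y_x'.$$
State 9 contributes only when $k=0$. Its contribution is then $O_p(\bar H^{-1}\bar H^{1/4})=o_p(\sigma)$, because $\hat\pi_9=O_p(1/\bar H)$ by Markov's inequality. At every other state, $\bar a_x$ differs from its true mean by $O_p(n^{-1/2})=o_p(\sigma)$.

Evaluate the score at $\theta=\sigma\xi$, and divide by $\sigma$ times the sampling probability of state 12. Linearize $\tanh$ at the true indices. States 2, 3, 5, 6, 11 and 12 together contribute $-\mathcal I\xi-\omega_k+o_p(1)$. States 4, 7, 8 and 10 contribute nothing. Adding state 1 through (17), the normalized score is
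$$-\mathcal I\xi-\omega_k-\frac{\mathcal I}q(1-\chi_k)\{(1-\chi_k)\xi+\chi_k\xi_k\}+o_p(1).$$
The leading term is affine in $\xi$ with slope at most $-\mathcal I$. The pseudo-likelihood is concave, so its maximizer is within $o_p(1)$ of the root of that term:
$$\xi_{k+1}=-R(\chi_k)\xi_k-\frac{q\,\omega_k/\mathcal I}{q+(1-\chi_k)^2}+o_p(1),\qquad R(\chi)=\frac{\chi(1-\chi)}{q+(1-\chi)^2}.\tag{18}$$

For $k\ge2$, the exact update is the same function of $(\theta^{k-1},\theta^k)$ at every iteration, and the sample enters it only through $(\hat\pi_x,\bar a_x)_x$. Hence a single $o_p(1)$ variable bounds the remainder in (18) for all $k$, as long as $(\xi_{k-1},\xi_k)$ stays in a fixed bounded set.

**Step 6: Entering the cycle.** Write
$$R(\chi)-1=\frac{(1-\chi)(2\chi-1)-q}{q+(1-\chi)^2}.$$
With $q=10/81$, this gives $R(7/9)=1$, $R'(7/9)=-9/14$ and $R(7/36)<1$. Let $x_*=\sqrt7/6$, so that $x_*^2=7/36$ and $(2x_*)^2=7/9$. Choose $c_1,c_2>0$ to satisfy
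$$\frac{q\,c_1^2\sqrt\kappa}{8\mathcal I(1+q)}=x_*,\qquad\frac{q\,c_2^2x_*^2}{32\sqrt\kappa\,\mathcal I\{q+(1-x_*^2)^2\}}=\{1-R(x_*^2)\}x_*.$$
Since $\chi_0=0$ and $\xi_0=o_p(1)$, (18) gives $\xi_1=x_*+o_p(1)$, and then $\xi_2=-x_*+o_p(1)$.

**Step 7: Remaining in the cycle.** Put $x_k=(-1)^{k-1}\xi_k$. For $k\ge2$, (18) reads
$$(x_k,x_{k+1})=\Phi(x_{k-1},x_k)+o_p(1),\qquad\Phi(x,x')=\big(x',\ R((x+x')^2)\,x'\big).$$
The point $(x_*,x_*)$ is fixed by $\Phi$. Since $4x_*^2R'(7/9)=-1/2$, the Jacobian there is
$$\begin{pmatrix}0&1\\-1/2&1/2\end{pmatrix}.$$
Its eigenvalues are $(1\pm i\sqrt7)/4$, of modulus $2^{-1/2}$. So, in a suitable norm, $\Phi$ is a contraction with some modulus $\varrho<1$ on a fixed ball around $(x_*,x_*)$.

Let $\tau_n=o_p(1)$ bound both the remainder on this ball and the distance from $(x_1,x_2)$ to its center. W.p.a.1, $\tau_n/(1-\varrho)$ is smaller than the radius of the ball. On that event, induction shows that $(x_k,x_{k+1})$ lies within $\tau_n/(1-\varrho)$ of the center for every $k\ge1$. This is the uniform convergence claimed.

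The final assertion follows because $\sqrt n\,\sigma\asymp\sqrt n\,\varepsilon_n^{2/3}\ge n^{1/6}$. □
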